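\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Pooled random Fourier features attain the effective dimension in online multi-kernel learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that random Fourier features pooled over Gaussian bandwidths are almost as efficient as features sampled by leverage scores, although they do not depend on the data. For any Mat\'ern kernel and any $T$ points in any dimension, $\widetilde O(D_\lambda)$ such features give a spectral approximation of the regularized Gram matrix, where $D_\lambda$ is its effective dimension. There is no dependence on the ambient dimension or on the diameter of the data. The proof rests on a dimension-free moment inequality for the ridge leverage function. As a consequence, a double Vovk-Azoury-Warmuth algorithm, which is not told the kernel, matches in expectation the regret bound of exact kernel regression with the best Mat\'ern kernel, up to logarithmic factors. The number of features it needs is of the order of this bound. Randomly shifted features extend the regret bound to all Gaussian scale mixtures, with $D_\lambda$ evaluated at a slightly smaller length scale. For the Gaussian kernel itself we prove that no unbiased data-independent Fourier features give a comparable spectral approximation.
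\end{abstract}

\section{Introduction}\label{sec:1}
The statistical cost of regression in a reproducing kernel Hilbert space (RKHS) is measured by the effective dimension
\[ D_\lambda(K)=\tr K(K+\lambda I)^{-1} \]
of the Gram matrix $K$ of the $T$ inputs. In the online setting with bounded labels, the kernel version of the Vovk-Azoury-Warmuth (VAW) algorithm \cite{Vovk2001,Azoury2001} has regret at most $\lambda\|f\|^2+O(D_\lambda\ln T)$ with respect to a function $f$. This bound is essentially optimal, but each round takes $O(T^2)$ operations \cite{Jezequel2019}.

Random Fourier features \cite{Rahimi2007} replace the RKHS by a finite dimensional space, which is generated before any data are seen. To approximate $K+\lambda I$ one needs in general about $T/\lambda$ ordinary features \cite{Avron2017}, and this can be far larger than $D_\lambda$. About $D_\lambda$ features suffice if the frequencies are drawn according to the ridge leverage function \cite{Bach2017,Avron2017,Rudi2017}. However, this function depends on the inputs, and has to be estimated from them \cite{Li2021}. The same is true of the Nystr\"om method \cite{Musco2017}. In online learning the inputs are not available in advance.

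Data-independent substitutes for leverage sampling are known in restricted situations. For the Gaussian kernel, the bound of \cite{Avron2017} is exponential in the dimension $d$ and grows with the diameter of the data. The bounds of \cite{Erdelyi2020}, for the Gaussian and Cauchy kernels, are free of the diameter, but are proved for $d=1$. The tensor sketches of \cite{Ahle2020} handle the Gaussian kernel in any dimension, with a polynomial dependence on the diameter. Feature counts free of the ambient dimension are also known for embeddings of a low-dimensional manifold \cite{Manifold2026}.

Online multi-kernel methods \cite{Sahoo2019,Shen2019} were designed for a different difficulty, the choice of the kernel. Rokhlin and Gurtovaya \cite{Rokhlin2025} generate about $T^{1/2}$ features for each kernel of a finite dictionary. They apply VAW either to all features together, or to each kernel separately and then to the resulting predictions (VAW$^2$). In both cases the expected regret is $O(T^{1/2}\ln T)$. The bandwidths in their experiments form a geometric grid.

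In this paper we show that pooling features over such a range of bandwidths resolves both difficulties. Draw a bandwidth uniformly on the logarithmic scale, and then draw a Gaussian frequency for this bandwidth. Up to logarithmic factors and a negligible set of frequencies, this one distribution dominates the leverage distribution of every Mat\'ern kernel, for every data set and in every dimension. To our knowledge, this is the first construction of data-independent Fourier features whose number is nearly linear in $D_\lambda$ with no dependence on $d$ or on the diameter. It follows that, up to logarithmic factors, selecting the kernel and the regularization parameter reduces to selecting the number of features. The second level of VAW$^2$ can do this.

Section \ref{sec:2} introduces the kernel classes and collects some facts on the effective dimension and on VAW. Section \ref{sec:3} begins with the key moment inequality (Lemma \ref{lem:3}). From it we derive the spectral approximation (Theorem \ref{th:1}) and the regret bound (Theorem \ref{th:2}). We then treat general radial kernels (Theorem \ref{th:3}) and add the second level (Theorem \ref{th:4}). Section \ref{sec:4} gives explicit rates and two lower bounds (Theorem \ref{th:5}). Open questions are listed in Section \ref{sec:5}.

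\section{Preliminaries}\label{sec:2}
Let $(x_t,y_t)\in\mathbb R^d\times[-Y,Y]$, $t=1,\dots,T$, $T\ge2$, be an arbitrary sequence. As in \cite{Rokhlin2025}, it does not depend on the random features. We write $y=(y_t)_{t=1}^T$, use $\preceq$ for the semidefinite order on Hermitian matrices, and hide logarithmic factors in $\widetilde O$. For $\omega\in\mathbb R^d$ put
\[ z(\omega)=\big(e^{\mathrm i\langle\omega,x_t\rangle}\big)_{t=1}^T,\qquad U_\omega=\operatorname{diag}z(\omega). \]
The matrix $U_\xi$ is unitary, and $U_\xi z(\omega)=z(\omega+\xi)$. Denote by $\mathcal N_s$ the normal distribution $N(0,sI_d)$, and by $G_s$ the Gram matrix of the Gaussian kernel $g_s(x,x')=e^{-s\|x-x'\|_2^2/2}$. Comparing entries, we have
\begin{equation}\label{2.1}
\E\, z(\omega)z(\omega)^*=G_s,\qquad \E\, U_\omega^*G_vU_\omega=G_{v+s}\qquad\text{for }\omega\sim\mathcal N_s.
\end{equation}

By a \emph{radial kernel} we mean a mixture
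\[ k=\int_0^\infty g_s\,\mu(ds), \]
where $\mu$ is a probability measure on $(0,\infty)$. Up to normalization and an additive constant, these are all continuous functions of $\|x-x'\|_2$ that are positive definite in every dimension \cite{Schoenberg1938}. Let $K$ be the Gram matrix of $k$, let $\mathcal H$ be its RKHS, and put $\overline\mu(s)=\mu([s,\infty))$.

For $\nu>0$ denote by $\mathcal K_\nu$ the class of radial kernels such that $\mu(ds)=h(s)\,ds/s$, where the function $s^\nu h(s)$ is non-decreasing. Integrating the inequality $h(v)\ge h(s)(s/v)^\nu$ over $v\ge\rho s$ against $dv/v$, we get
\begin{equation}\label{2.2}
h(s)\le\nu\rho^\nu\,\overline\mu(\rho s)\quad\text{for }\rho\ge1,\qquad\text{and in particular}\quad h\le\nu.
\end{equation}

The Mat\'ern kernel with smoothness $\nu$ and length scale $\sigma$ has a Student spectral density \cite[Section 4.2.1]{Rasmussen2006}. Hence its $\mu$ is the law of $s=\nu/(\sigma^2u)$, where $u$ is a standard gamma variable with shape $\nu$, and $h(s)=u^\nu e^{-u}/\Gamma(\nu)$. Thus $\mathcal K_\nu$ contains all Mat\'ern kernels of smoothness at most $\nu$, together with their mixtures. The case $\nu=1/2$ is the Laplace kernel $e^{-\|x-x'\|_2/\sigma}$. For a Mat\'ern kernel
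\begin{equation}\label{2.3}
\mu((0,a))\le\sigma^2a,\qquad \mu((b,\infty))\le\frac1{\Gamma(\nu+1)}\Big(\frac\nu{\sigma^2b}\Big)^\nu.
\end{equation}

The algorithms below use a range of scales $[a,b]$ with $L:=\ln(b/a)\ge1$. We say that it \emph{covers} $k$ if $\mu([a,b])\ge1-1/(16T^2)$. By (\ref{2.3}), a single range with $L=O_\nu(\ln T)$ covers all Mat\'ern kernels with smoothness in $[1/2,\nu]$ and $\sigma\in[1/T,T]$.

On positive semidefinite matrices the function $D_\lambda(A)=T-\lambda\tr(A+\lambda I)^{-1}$ is monotone, concave and invariant under unitary conjugation. It also satisfies
\begin{equation}\label{2.4}
\begin{gathered}
D_\lambda(A+B)\le D_\lambda(A)+D_\lambda(B),\qquad D_\lambda(cA)\le cD_\lambda(A)\quad\text{for }c\ge1,\\
D_\lambda(A)\le\min\{\operatorname{rank}A,\ \tr A/\lambda\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:1}
For $c>0$ the function $s\mapsto D_\lambda(cG_s)$ is non-decreasing. If $k$ is radial and $c=\overline\mu(s)>0$, then
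\[ D_\lambda(cG_s)\le\frac1c\int_{[s,\infty)}D_\lambda(cG_u)\,\mu(du)\le D_\lambda(K). \]
\end{lemma}
\begin{proof}
By (\ref{2.1}), $G_{v+s}$ is an average of unitary conjugates of $G_v$. So the first assertion follows from concavity, and it implies the left inequality. By concavity again, the middle expression is at most $D_\lambda\big(\int_{[s,\infty)}G_u\,\mu(du)\big)\le D_\lambda(K)$.
\end{proof}

For $A\succeq0$ put $\mathcal L(A)=y^\top(I+A)^{-1}y\le TY^2$. This is the optimal value in ridge regression:
\begin{equation}\label{2.5}
\mathcal L(K/\lambda)=\min_{f\in\mathcal H}\Big\{\sum_{t=1}^T(f(x_t)-y_t)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.
\end{equation}
If $A,B\succeq0$, $\varepsilon\ge0$ and $A\preceq B+\varepsilon I$, then $I+A\preceq(1+\varepsilon)(I+B)$. Therefore
\begin{equation}\label{2.6}
\mathcal L(B)\le\mathcal L(A)+\varepsilon TY^2.
\end{equation}

A spectral approximation with constant accuracy controls $\mathcal L$ only up to a constant factor, which is not enough for a regret bound. The next lemma will remove this factor. It is the variance computation of \cite[Lemma 1]{Rokhlin2025}, carried out in the norm of $R^{-1}$.

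\begin{lemma}\label{lem:2}
Let $R\succ0$, and let $u_1,\dots,u_m\in\mathbb C^T$ be i.i.d. with $\E u_1u_1^*=A$ and $u_1^*R^{-1}u_1\le m$. Then
\[ \E\Big(R+\frac1m\sum_{j=1}^mu_ju_j^*\Big)^{-1}\preceq(R+A/2)^{-1}. \]
\end{lemma}
\begin{proof}
Let $B$ be the matrix with columns $u_j/\sqrt m$. For $v\in\mathbb C^T$,
\[ v^*(R+BB^*)^{-1}v=\min_{w\in\mathbb C^m}\big\{(v-Bw)^*R^{-1}(v-Bw)+\|w\|_2^2\big\}. \]
Put $p=(R+A/2)^{-1}v$ and $w=B^*p/2$. Then $\E\|w\|_2^2=p^*Ap/4$. The vector $v-Bw$ has mean $Rp$, and its variance in the norm of $R^{-1}$ is at most
\[ \frac1{4m}\E\big(|u_1^*p|^2\,u_1^*R^{-1}u_1\big)\le\frac14p^*Ap. \]
So the expectation of the minimum is at most $p^*(R+A/2)p=v^*(R+A/2)^{-1}v$.
\end{proof}

Given feature vectors $\Phi_t\in\mathbb R^q$, the VAW algorithm with unit regularization predicts
\[ \widehat y_t=\Phi_t^\top\Big(I+\sum_{i=1}^t\Phi_i\Phi_i^\top\Big)^{-1}\sum_{i=1}^{t-1}y_i\Phi_i. \]
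If $\|\Phi_t\|_2^2\le Z$, then \cite[Theorem 11.8]{Cesa2006}
\begin{equation}\label{2.7}
\sum_{t=1}^T(\widehat y_t-y_t)^2\le\min_{w\in\mathbb R^q}\Big\{\sum_{t=1}^T(\langle w,\Phi_t\rangle-y_t)^2+\|w\|_2^2\Big\}+qY^2\ln\Big(1+\frac{TZ}q\Big).
\end{equation}
\emph{VAW with frequencies} $\omega_1,\dots,\omega_M$ means this algorithm with $\Phi_t=(\cos\langle\omega_j,x_t\rangle,\sin\langle\omega_j,x_t\rangle)_{j=1}^M$. Its time and space complexities are $O(M^2+Md)$ per round. The Gram matrix of these features is
\[ S=\sum_{j=1}^M\re\big(z(\omega_j)z(\omega_j)^*\big),\qquad\text{where}\quad\re(zz^*)=\tfrac12(zz^*+\overline z\,\overline z^*)\succeq\tfrac12zz^*, \]
and (\ref{2.7}) gives
\begin{equation}\label{2.8}
\sum_{t=1}^T(\widehat y_t-y_t)^2\le\mathcal L(S)+2MY^2\ln T.
\end{equation}
The regret is $\mathcal R_T(f)=\sum_{t=1}^T(\widehat y_t-y_t)^2-\sum_{t=1}^T(f(x_t)-y_t)^2$.

\section{Main results}\label{sec:3}
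Consider the function
\[ F(\omega)=z(\omega)^*(K+\lambda I)^{-1}z(\omega). \]
It is the density of the ridge leverage measure with respect to the spectral measure of $k$, and its mean under the spectral measure is $D_\lambda(K)$. The general pointwise bound is only $F\le T/\lambda$. We show that at each scale the higher moments of $F$ are controlled by the effective dimension too.

\begin{lemma}\label{lem:3}
Let $k$ be radial, $s,\lambda>0$, and let $r\ge1$ be an integer. If $\overline\mu((2r-1)s)>0$, then
\begin{equation}\label{3.1}
\big(\E_{\omega\sim\mathcal N_s}F(\omega)^r\big)^{1/r}\le\frac{D_\lambda(K)}{\overline\mu((2r-1)s)}.
\end{equation}
\end{lemma}
\begin{proof}
Put $c=\overline\mu((2r-1)s)$ and $F_u(\omega)=z(\omega)^*(cG_u+\lambda I)^{-1}z(\omega)$. Fix $u\ge(2r-1)s$ and let $v=(u+s)/2$, so that $rs\le v\le u$. The $r\times r$ matrix $vI-s\mathbf 1\mathbf 1^\top$ is positive semidefinite. Let $(\xi_1,\dots,\xi_r)$ be a centered Gaussian vector with covariance $(vI-s\mathbf 1\mathbf 1^\top)\otimes I_d$, independent of $\omega\sim\mathcal N_s$. The negative correlations of the $\xi_i$ cancel the common term $\omega$, so that
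\begin{equation}\label{3.2}
\xi_i\sim\mathcal N_{v-s},\qquad\text{and }\ \omega+\xi_1,\dots,\omega+\xi_r\ \text{ are independent with law }\mathcal N_v.
\end{equation}
Since $v+(v-s)=u$, formula (\ref{2.1}) gives
\[ cG_u+\lambda I=\E_\xi\,\frac1r\sum_{i=1}^rU_{\xi_i}^*(cG_v+\lambda I)U_{\xi_i}. \]
For $z\ne0$ the function $A\mapsto(z^*A^{-1}z)^{-1}=\min\{w^*Aw:w^*z=1\}$ is concave on positive definite matrices. We use this, then the inequality of arithmetic and geometric means, and then the convexity of $x^{-1/r}$. For every fixed $\omega$,
\[ \frac1{F_u(\omega)}\ge\E_\xi\,\frac1r\sum_{i=1}^r\frac1{F_v(\omega+\xi_i)}\ge\E_\xi\prod_{i=1}^rF_v(\omega+\xi_i)^{-1/r}\ge\Big(\E_\xi\prod_{i=1}^rF_v(\omega+\xi_i)\Big)^{-1/r}. \]
Raise this to the power $-r$ and average over $\omega$. By (\ref{3.2}) the expectation factorizes, and Lemma \ref{lem:1} gives
\[ \big(\E F_u(\omega)^r\big)^{1/r}\le\tr G_v(cG_v+\lambda I)^{-1}=\frac{D_\lambda(cG_v)}c\le\frac{D_\lambda(cG_u)}c. \]

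Finally, let $Q$ be the restriction of $\mu/c$ to $[(2r-1)s,\infty)$. It is a probability measure, and $K+\lambda I\succeq\int(cG_u+\lambda I)\,Q(du)$. The function $A\mapsto z^*A^{-1}z$ is decreasing and convex, so $F\le\int F_u\,Q(du)$. Minkowski's inequality and Lemma \ref{lem:1} now yield (\ref{3.1}).
\end{proof}

Translation arguments have been used before to bound leverage functions of exponential sums in one variable \cite{Erdelyi2017,Avron2019,Erdelyi2020}. The step based on (\ref{3.2}) is an elementary version of Borell's reverse hypercontractivity \cite{Borell1982}. It is this step that removes the dimension.

Now generate i.i.d. pairs $(s_j,\omega_j)$ by the rule
\begin{equation}\label{3.3}
\ln s_j\ \text{ is uniform on }[\ln a,\ln b],\qquad\omega_j\sim\mathcal N_{s_j}\ \text{ given }s_j.
\end{equation}
We call the $\omega_j$ \emph{pooled frequencies}. A kernel $k\in\mathcal K_\nu$ enters only through the importance weights in
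\[ \widehat K=\frac Lm\sum_{j=1}^mh(s_j)\re\big(z(\omega_j)z(\omega_j)^*\big). \]
This is the Gram matrix of $2m$ real features that do not depend on the inputs.

\begin{theorem}\label{th:1}
Let $k\in\mathcal K_\nu$, $\lambda>0$ and $\varepsilon,\delta\in(0,1)$. Assume that $\mu([a,b])\ge1-\tau$, where $0<\tau\le\min\{1/2,\varepsilon\delta\lambda/(8T)\}$. Put $r=\lceil\ln(1/\tau)\rceil$ and $\kappa=\nu(2r)^\nu$. For any $d$ and any $x_1,\dots,x_T\in\mathbb R^d$, if
\[ m\ge26\,\varepsilon^{-2}\kappa L\,D_\lambda(K)\ln(4T/\delta), \]
then with probability at least $1-\delta$
\begin{equation}\label{3.4}
(1-\varepsilon)(K+\lambda I)\preceq\widehat K+\lambda I\preceq(1+\varepsilon)(K+\lambda I).
\end{equation}
\end{theorem}
\begin{proof}
Write $D=D_\lambda(K)$. By (\ref{2.2}) and Lemma \ref{lem:3}, $\E_{\omega\sim\mathcal N_s}(h(s)F(\omega))^r\le(\kappa D)^r$ for every $s$. By Markov's inequality, the event $h(s)F(\omega)>e\kappa D$ has $\mathcal N_s$-probability at most $e^{-r}\le\tau$. Put
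\begin{equation}\label{3.5}
\begin{gathered}
\mathcal E=\{(s,\omega):s\in[a,b],\ h(s)F(\omega)\le e\kappa D\},\\
K_0=\iint_{\mathcal E}z(\omega)z(\omega)^*\,\mathcal N_s(d\omega)\,\mu(ds).
\end{gathered}
\end{equation}
The matrix $K_0$ is real, because $F$ is even. Since $\|z(\omega)\|_2^2=T$,
\begin{equation}\label{3.6}
K-K_0\succeq0,\qquad\tr(K-K_0)\le2\tau T\le\varepsilon\delta\lambda/4.
\end{equation}

Write $\widehat K=\widehat K_0+\widehat K_1$, where $\widehat K_0$ collects the terms with $(s_j,\omega_j)\in\mathcal E$. Then $\E\widehat K_0=K_0$ and $\E\widehat K_1\preceq K-K_0$. By (\ref{3.6}) and Markov's inequality, $\tr\widehat K_1\le\varepsilon\lambda/2$ with probability at least $1-\delta/2$. On this event both $\widehat K_1$ and $K-K_0$ lie between $0$ and $\varepsilon\lambda I/2$. With $W=(K+\lambda I)^{-1/2}$ we get
\[ \big\|W\big(\widehat K_1-(K-K_0)\big)W\big\|\le\varepsilon/2. \]

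The remaining part is treated as in \cite{Avron2017}. The matrix $W\widehat K_0W$ is a sum of independent matrices $X_j\succeq0$ with $\|X_j\|\le\tr X_j\le\beta:=e\kappa LD/m$. Hence $\|X_j-\E X_j\|\le\beta$ and $\sum_j\E(X_j-\E X_j)^2\preceq\beta\,WK_0W\preceq\beta I$. Under these two conditions the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp2012} states that
\[ \Prob\Big(\Big\|\sum_j(X_j-\E X_j)\Big\|\ge\theta\Big)\le2T\exp\Big(-\frac{\theta^2/2}{\beta+\beta\theta/3}\Big). \]
For $\theta=\varepsilon/2$ the right-hand side is at most $2T\exp(-3\varepsilon^2/(28\beta))\le\delta/2$. So $\|W(\widehat K-K)W\|\le\varepsilon$ with probability at least $1-\delta$, which is (\ref{3.4}).
\end{proof}

For a given Mat\'ern kernel one can take $L=O_\nu(r)$ by (\ref{2.3}). For fixed $\varepsilon,\delta$ and $\lambda\ge1/T$ the number of features is then $O_\nu(D_\lambda\ln^{\nu+2}T)$. In the other direction, (\ref{3.4}) with $\varepsilon=1/2$ forces $\operatorname{rank}\widehat K$ to be at least the number of eigenvalues of $K$ above $\lambda$.

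For online prediction even the importance weights are unnecessary. The next theorem concerns the algorithm of \cite[Theorem 1]{Rokhlin2025}, applied to a dictionary of Gaussian kernels with random bandwidths and one frequency per kernel. The algorithm does not know $k$, $\nu$, $\lambda$ or $Y$.

\begin{theorem}\label{th:2}
Run VAW with $2m$ pooled frequencies. Let $k\in\mathcal K_\nu$ be covered by $[a,b]$, let $\lambda\ge1$, and put $\kappa=\nu(2\lceil\ln(16T^2)\rceil)^\nu$. If
\begin{equation}\label{3.7}
m\ge208\,\kappa L\,(D_\lambda(K)+1)\ln(2T),
\end{equation}
then for all $f\in\mathcal H$
\[ \E\mathcal R_T(f)\le2\lambda\|f\|_{\mathcal H}^2+4mY^2\ln T+2Y^2. \]
\end{theorem}
\begin{proof}
Form $\widehat K$ from the first $m$ frequencies and put $R=\widehat K+\lambda I$. Apply Theorem \ref{th:1} with $\varepsilon=1/2$, $\delta=1/T$ and $\tau=1/(16T^2)$. The event $\mathcal A=\{R\succeq(K+\lambda I)/2\}$ has probability at least $1-1/T$. With $\mathcal E$ and $K_0$ as in (\ref{3.5}), put
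\[ u_j=\sqrt{Lh(s_j)}\,\mathbf 1_{\mathcal E}(s_j,\omega_j)\,z(\omega_j),\qquad j=m+1,\dots,2m. \]
These vectors are i.i.d. and independent of $R$, and $\E u_ju_j^*=K_0$. On $\mathcal A$ they satisfy $u_j^*R^{-1}u_j\le2e\kappa LD_\lambda(K)\le m$. Since $Lh/m\le L\nu/m\le1/2$ and $\lambda\ge1$, we have
\[ \lambda(I+S)\succeq R+\frac1m\sum_{j>m}u_ju_j^*. \]
By Lemma \ref{lem:2}, on $\mathcal A$
\[ \E(\mathcal L(S)\mid R)\le\lambda\,y^\top(R+K_0/2)^{-1}y\le\mathcal L\Big(\frac{K_0}{2\lambda}\Big)\le\mathcal L\Big(\frac K{2\lambda}\Big)+\tau T^2Y^2. \]
The last step uses (\ref{3.6}) and (\ref{2.6}). Outside $\mathcal A$ we use $\mathcal L(S)\le TY^2$. Thus $\E\mathcal L(S)\le\mathcal L(K/(2\lambda))+2Y^2$, and it remains to apply (\ref{2.8}) and (\ref{2.5}).
\end{proof}

The Gaussian kernel belongs to none of the classes $\mathcal K_\nu$, and Theorem \ref{th:1} has no analogue for it: see Section \ref{sec:4}. Nevertheless, the regret bound extends to all radial kernels. The idea is to build the shifts $\xi_i$ from the proof of Lemma \ref{lem:3} into the features. We first need a finite dictionary whose size does not depend on $d$. Put $n=\lceil\log_2T\rceil$.

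\begin{lemma}\label{lem:4}
Let $s_1,\dots,s_n$ be the Chebyshev nodes of an interval $[s_0,2s_0]$. Then
\[ G_s\preceq2\sum_{j=1}^nG_{s_j}+\frac2TI,\qquad s\in[s_0,2s_0]. \]
\end{lemma}
\begin{proof}
Let $l_j$ be the Lagrange basis polynomials of these nodes. After the affine change of variable to $[-1,1]$, they have the form
\[ l_j(\cos\theta)=\frac1n\Big(1+2\sum_{i=1}^{n-1}\cos(i\theta_j)\cos(i\theta)\Big),\qquad\theta_j=\frac{(2j-1)\pi}{2n}. \]
So $|l_j|\le2$ on the interval. For any $\rho\ge0$ the interpolation remainder formula gives
\[ \Big|e^{-s\rho}-\sum_{j=1}^nl_j(s)e^{-s_j\rho}\Big|\le\frac{\rho^ne^{-s_0\rho}}{n!}\cdot2\Big(\frac{s_0}4\Big)^n\le2\cdot4^{-n}\le\frac2{T^2}. \]
Hence $\|G_s-\sum_jl_j(s)G_{s_j}\|\le2/T$. Finally, $l_j(s)G_{s_j}\preceq2G_{s_j}$.
\end{proof}

For a scale $s$ and integers $r,m\ge1$ define the \emph{shifted frequencies}
\begin{equation}\label{3.8}
\omega_{ij}=\eta_{ij}-\xi_i,\qquad\xi_i=\zeta_i-\frac1r\sum_{l=1}^r\zeta_l,\qquad i=1,\dots,r,\quad j=1,\dots,m,
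\end{equation}
where all $\eta_{ij}$ and $\zeta_i$ are independent with law $\mathcal N_{rs}$. The next lemma combines (\ref{3.2}) with a leave-one-out argument of the kind used in \cite{Cohen2015}.

\begin{lemma}\label{lem:5}
Let $c,\lambda>0$ and $R=\lambda I+\frac cm\sum_{i,j}z(\omega_{ij})z(\omega_{ij})^*$. If $\omega\sim\mathcal N_s$ is independent of the variables in (\ref{3.8}), then
\[ \Prob\big(c\,z(\omega)^*R^{-1}z(\omega)>m\big)\le\Big(\frac{2D_\lambda(cG_{rs})}m\Big)^r. \]
\end{lemma}
\begin{proof}
The covariance of $(\xi_1,\dots,\xi_r)$ is $(rsI-s\mathbf 1\mathbf 1^\top)\otimes I_d$. Put $\eta_{i0}=\omega+\xi_i$. By (\ref{3.2}) with $v=rs$, the vectors $\eta_{ij}$, $1\le i\le r$, $0\le j\le m$, are i.i.d. Let
\[ u_{ij}=\sqrt{c/m}\,z(\eta_{ij}),\qquad\ell_i=u_{i0}^*\Big(\lambda I+\sum_{j=1}^mu_{ij}u_{ij}^*\Big)^{-1}u_{i0}. \]
For each $i$ we have $R\succeq U_{\xi_i}^*\big(\lambda I+\sum_{j=1}^mu_{ij}u_{ij}^*\big)U_{\xi_i}$. Therefore
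\[ \frac cm\,z(\omega)^*R^{-1}z(\omega)\le\min_i\ell_i. \]
The $\ell_i$ are i.i.d., so it remains to bound $\Prob(\ell_1>1)$.

Put $B=\sum_{j=0}^mu_{1j}u_{1j}^*$. By the Sherman-Morrison formula, exchangeability, the concavity of $D_\lambda$ and (\ref{2.4}),
\[ \E\frac{\ell_1}{1+\ell_1}=\E\,u_{10}^*(B+\lambda I)^{-1}u_{10}=\frac{\E D_\lambda(B)}{m+1}\le\frac{D_\lambda\big(\frac{m+1}mcG_{rs}\big)}{m+1}\le\frac{D_\lambda(cG_{rs})}m. \]
Hence $\Prob(\ell_1>1)\le2D_\lambda(cG_{rs})/m$.
\end{proof}

Cover $[a,b]$ by the octaves $[2^la,2^{l+1}a)$, $0\le l\le\lfloor\log_2(b/a)\rfloor$. The dictionary consists of $n$ Chebyshev nodes from each octave, so it has $N=O(L\ln T)$ elements. Put $r=3n$. Independently for each node $s$, generate the $rm$ shifted frequencies (\ref{3.8}) and $m$ ordinary frequencies from $\mathcal N_s$. The total number of frequencies is $M=N(r+1)m$.

Denote by $K'$ the Gram matrix of $k(\sqrt{6n}\,x,\sqrt{6n}\,x')$, that is, of $k$ with its length scale divided by $\sqrt{6n}$. Let $p\ge1$ be the dimension of an affine subspace containing the inputs, and put
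\[ D_\lambda^*=\min\big\{D_\lambda(K'),\ (15n)^pD_\lambda(K)\big\}. \]

\begin{theorem}\label{th:3}
Run VAW with the $M$ frequencies just described. Let $k$ be any radial kernel covered by $[a,b]$, and let $\lambda\ge1$. If
\begin{equation}\label{3.9}
m\ge8(D_\lambda^*+1),
\end{equation}
then for all $f\in\mathcal H$
\[ \E\mathcal R_T(f)\le2\lambda\|f\|_{\mathcal H}^2+2MY^2\ln T+3Y^2. \]
\end{theorem}
\begin{proof}
For a node $s$ in the octave $[s_0,2s_0)$ put $c_s=2\mu([s_0,2s_0))$. Nodes with $c_s=0$ can be ignored. We have $\sum_sc_s\le2n$, and Lemma \ref{lem:4} gives
\begin{equation}\label{3.10}
K\preceq\sum_sc_sG_s+\Big(\frac2T+\frac1{16T}\Big)I.
\end{equation}

Let us check that
\begin{equation}\label{3.11}
D_\lambda(c_sG_{rs})\le2(D_\lambda^*+1)\le m/4.
\end{equation}
Put $c=c_s/2\le1$. By (\ref{2.4}) and Lemma \ref{lem:1}, $D_\lambda(c_sG_{rs})\le2D_\lambda(cG_{6ns_0})$. The mixing measure of $K'$ gives mass at least $c$ to $[6ns_0,\infty)$. So $D_\lambda(cG_{6ns_0})\le D_\lambda(K')$ by Lemma \ref{lem:1}.

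For the second term of the minimum we may assume that $d=p\le T$, since the Gram matrices depend only on distances. Split the integral $cG_{6ns_0}=c\int z z^*\,d\mathcal N_{6ns_0}$ as follows. The complement of the cube $\|\omega\|_\infty^2\le12ns_0\ln(2pT)$ has mass at most $1/T$, and contributes a matrix of trace at most $1$. The cube is covered by at most $\big\lceil2\sqrt{12n\ln(2pT)}\big\rceil^p\le(15n)^p$ cubes of side $\sqrt{s_0}$. On such a cube with center $\xi$, the density of $\mathcal N_{6ns_0}$ is at most $(12\pi ns_0)^{-p/2}$. The density of $N(\xi,s_0I)$ there is at least $(2\pi s_0)^{-p/2}e^{-p/8}$, which is larger. So this cube contributes a matrix $\preceq cU_\xi G_{s_0}U_\xi^*$. By (\ref{2.4}) and Lemma \ref{lem:1},
\[ D_\lambda(cG_{6ns_0})\le(15n)^pD_\lambda(cG_{s_0})+1\le(15n)^pD_\lambda(K)+1. \]
This proves (\ref{3.11}).

Let $R$ be the sum of $\lambda I$ and of the matrices $\frac{c_s}mz(\omega_{ij})z(\omega_{ij})^*$ over the shifted frequencies of all nodes. Put
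\[ \mathcal E_s=\{\omega:c_sz(\omega)^*R^{-1}z(\omega)\le m\},\qquad\beta_s=1-\mathcal N_s(\mathcal E_s),\qquad A_s=c_s\int_{\mathcal E_s}zz^*\,d\mathcal N_s. \]
By Lemma \ref{lem:5} and (\ref{3.11}), $\E\beta_s\le2^{-r}\le T^{-3}$. Also $c_sG_s\preceq A_s+c_s\beta_sTI$. Thus (\ref{3.10}) gives
\[ K\preceq\sum_sA_s+\varepsilon I,\qquad\varepsilon:=\frac3T+T\sum_sc_s\beta_s,\qquad\E\varepsilon\le\frac5T. \]

For the ordinary frequencies $\omega_{s,1},\dots,\omega_{s,m}$ of the node $s$ put $u_{s,j}=\sqrt{c_s}\,\mathbf 1_{\mathcal E_s}(\omega_{s,j})\,z(\omega_{s,j})$. Since $c_s/m\le1/2$,
\[ \lambda(I+S)\succeq R+\sum_s\frac1m\sum_{j=1}^mu_{s,j}u_{s,j}^*. \]
Condition on $R$ and apply Lemma \ref{lem:2} to one node at a time. This is allowed, because the inequality $u_{s,j}^*R^{-1}u_{s,j}\le m$ is preserved when $R$ is increased. Using (\ref{2.6}), we obtain
\[ \E(\mathcal L(S)\mid R)\le\mathcal L\Big(\frac1{2\lambda}\sum_sA_s\Big)\le\mathcal L\Big(\frac K{2\lambda}\Big)+\frac{\varepsilon TY^2}2. \]
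Take the expectation and apply (\ref{2.8}) and (\ref{2.5}).
\end{proof}

The only parameter left to tune is $m$. We use the two-level procedure of \cite{Rokhlin2025}, with the experts indexed by the number of features in place of the kernel:
\begin{itemize}
\item run the algorithm of Theorem \ref{th:2}, or that of Theorem \ref{th:3}, for $m=1,2,4,\dots,2^{J-1}$;
\item apply VAW to the vector of these $J$ predictions.
\end{itemize}
Up to a constant factor, the complexity is that of the largest expert.

\begin{theorem}\label{th:4}
Put $\Delta=1+JY^2\ln(1+T^2Y^2)$. Let $k$ be covered by $[a,b]$, $f\in\mathcal H$ and $\lambda\ge1$. With the experts of Theorem \ref{th:2}, if $k\in\mathcal K_\nu$ and $m=2^{J-1}$ satisfies (\ref{3.7}), then
\begin{equation}\label{3.12}
\E\mathcal R_T(f)\le2\lambda\|f\|_{\mathcal H}^2+C_\nu LY^2(D_\lambda(K)+1)\ln^{\nu+2}T+\Delta.
\end{equation}
With the experts of Theorem \ref{th:3}, if $k$ is radial and $m=2^{J-1}$ satisfies (\ref{3.9}), then
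\begin{equation}\label{3.13}
\E\mathcal R_T(f)\le2\lambda\|f\|_{\mathcal H}^2+CLY^2(D_\lambda^*+1)\ln^3T+\Delta.
\end{equation}
Here $C$ is an absolute constant and $C_\nu$ depends only on $\nu$.
\end{theorem}
\begin{proof}
Let $X$ be the matrix with rows $\Phi_1^\top,\dots,\Phi_t^\top$ for one expert. Its prediction at time $t$ is the last coordinate of
\[ X(I+X^\top X)^{-1}X^\top(y_1,\dots,y_{t-1},0)^\top. \]
The matrix in this formula is a contraction, so the prediction is at most $Y\sqrt T$ in absolute value. Apply (\ref{2.7}) at the second level with $q=J$, $Z=JTY^2$, and with $w$ a standard basis vector. The total loss exceeds that of any expert by at most $\Delta$. Now take the smallest expert satisfying (\ref{3.7}) or (\ref{3.9}), and apply Theorem \ref{th:2} or \ref{th:3}.
\end{proof}

The regret bound of exact kernel VAW, run with the kernel $k$ and the parameter $\lambda$, is $\lambda\|f\|_{\mathcal H}^2+Y^2\ln\det(I+K/\lambda)$ \cite[Proposition 1]{Jezequel2019}. Since $D_\lambda(K)\le\ln\det(I+K/\lambda)$, inequality (\ref{3.12}) matches this bound up to logarithmic factors, with $k$ and $\lambda$ chosen in hindsight.

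\section{Examples and lower bounds}\label{sec:4}
In the examples $L=O(\ln T)$, while $\nu$, $Y$ and $\|f\|_{\mathcal H}$ are fixed.

For $\lambda=\sqrt T$ both $D_\lambda(K)$ and $D_\lambda^*$ are at most $\sqrt T$. So $\widetilde O(\sqrt T)$ features always give regret $\widetilde O(\sqrt T)$. This is the rate of \cite{Rokhlin2025} up to logarithmic factors, now for all covered radial kernels at once.

Suppose that $k\in\mathcal K_\nu$ satisfies the capacity condition $D_\lambda(K)\le C(T/\lambda)^\gamma$ with $\gamma\in(0,1)$. Take $\lambda=T^{\gamma/(1+\gamma)}$. Then Theorem \ref{th:2} gives
\[ \text{regret }\ \widetilde O\big(T^{\gamma/(1+\gamma)}\big)\qquad\text{with }\ \widetilde O\big(T^{\gamma/(1+\gamma)}\big)\ \text{ features}. \]
For this regret rate, the bounds of \cite{Jezequel2019} require $T^{2\gamma/(1-\gamma^2)}$ Nystr\"om points, or $T^{2\gamma/(1+\gamma)}$ points if the inputs are known in advance. That paper asks whether the gap between the two settings is real. Our count is below both and uses no knowledge of the inputs. On the other hand, the bounds of \cite{Jezequel2019} hold for general kernels and with high probability.

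For a concrete case take $k(x,x')=e^{-\|x-x'\|_2}$. Suppose that the inputs can be covered by $C\varepsilon^{-q}$ balls of radius $\varepsilon$, for all $\varepsilon\le1$. Project the functions $k(x_t,\cdot)$ onto the span of the kernel functions at the centers of the balls. This splits $K$ into a matrix of rank at most $C\varepsilon^{-q}$ and a matrix of trace at most $T(1-e^{-2\varepsilon})\le2\varepsilon T$. By (\ref{2.4}), the capacity condition holds with $\gamma=q/(q+1)$. Both the regret and the number of features are $\widetilde O(T^{q/(2q+1)})$. On a curve of bounded length this is $\widetilde O(T^{1/3})$, whatever the ambient dimension.

We now show that Theorem \ref{th:1} needs both the pooling of scales and a restriction on the kernel. Part (a) is a version for the Laplace kernel of the lower bound in \cite{Avron2017}. Consider $\widehat K=\sum_{j=1}^mc_j\re(z(\omega_j)z(\omega_j)^*)$ and the inequality
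\begin{equation}\label{4.1}
\widehat K+\lambda I\succeq\tfrac12(K+\lambda I).
\end{equation}

\begin{theorem}\label{th:5}
(a) Let $k(x,x')=e^{-|x-x'|}$ on $\mathbb R$, let $T$ be even and $0<\lambda\le T/8$. Take the ordinary features, with i.i.d. Cauchy $\omega_j$ and $c_j=1/m$. There are inputs with $D_\lambda(K)\le2$ for which (\ref{4.1}) fails with probability at least $1/2$ whenever $m<T/(256\lambda)$.

(b) Let $k=g_1$, $\lambda=1$, $d\ge q\ge3$ and $T=(q+1)\lceil e^{4q}\rceil$, where $q$ is an integer. Let the weights $c_j\ge0$ and the frequencies $\omega_j$ have any joint law such that $\E\sum_jc_j\cos\langle\omega_j,x\rangle=e^{-\|x\|_2^2/2}$ for all $x$. If $m\le e^{q/2000}/8$, then there are inputs on a line, with $D_\lambda(K)\le q+1$, for which (\ref{4.1}) fails with probability at least $1/2$.
\end{theorem}
\begin{proof}
(a) Place half of the inputs at $0$ and half at $\varepsilon=8\lambda/T$. Let $v$ have entries $T^{-1/2}$ on the first half and $-T^{-1/2}$ on the second. Then
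\[ v^\top Kv=\frac T2(1-e^{-\varepsilon})\ge2\lambda,\qquad v^\top\widehat Kv\le\frac{T\varepsilon^2}{4m}\sum_{j=1}^m\omega_j^2. \]
We have $\Prob(\max_j|\omega_j|>4m)\le1/(2\pi)$ and $\E\sum_j\omega_j^2\mathbf 1_{\{|\omega_j|\le4m\}}\le8m^2/\pi$. So $\sum_j\omega_j^2\le8m^2$ with probability at least $1-3/(2\pi)>1/2$. On this event $v^\top\widehat Kv\le128m\lambda^2/T<\lambda/2$, which contradicts (\ref{4.1}).

(b) Let $\vartheta$ be an independent uniformly distributed unit vector. Put $Q=\lceil e^{4q}\rceil$, and take $Q$ copies of each of the points $2l\vartheta/\sqrt q$, $l=0,\dots,q$. Let $v$ have the entry $(-1)^l\binom ql2^{-q}/Q$ at each copy of the $l$-th point. Then
\[ \|v\|_2^2\le e^{-4q},\qquad|v^\top z(\omega)|^2=\sin^{2q}\big(\langle\omega,\vartheta\rangle/\sqrt q\big). \]
Restricting the Gaussian integral to $\sqrt q\le|\langle\omega,\vartheta\rangle|\le2\sqrt q$, we get $v^\top Kv\ge e^{-2q}\sin^{2q}1\ge e^{-3q}$.

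By the uniqueness of the Fourier transform, $\E\sum_jc_j(\delta_{\omega_j}+\delta_{-\omega_j})/2=\mathcal N_1$. Call a frequency long if $\|\omega\|_2^2>16d$, and short otherwise. The long frequencies have $\mathcal N_1$-mass at most $(16e^{-15})^{d/2}\le e^{-4q}$. By Markov's inequality, with probability at least $3/4$,
\[ e^{-4q}\sum_jc_j+\sum_{j:\,\omega_j\text{ is long}}c_j\le8e^{-4q}. \]
For a fixed short $\omega$, the spherical cap bound $\Prob(|\langle\omega,\vartheta\rangle|>\theta\|\omega\|_2)\le2e^{-d\theta^2/2}$ gives
\[ \Prob\big(|\langle\omega,\vartheta\rangle|>e^{-2}\sqrt q\big)\le2e^{-q/2000}. \]
So with probability at least $3/4$ all short $\omega_j$ satisfy $|v^\top z(\omega_j)|^2\le e^{-4q}$. When both events occur,
\[ v^\top(\widehat K+I)v\le9e^{-4q}<e^{-3q}/2, \]
and (\ref{4.1}) fails. This has probability at least $1/2$ on average over $\vartheta$, and hence for some fixed $\vartheta$.
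\end{proof}

In part (b) the effective dimension is $O(\ln T)$, but a power of $T$ features is required. Theorem \ref{th:3} with $p=1$ needs only polylogarithmically many features on the same inputs. There is no contradiction, since the regret bound does not require the Gram matrix of the features to be an unbiased estimate of $K$.

\section{Conclusion}\label{sec:5}
A range of Gaussian bandwidths, introduced in multi-kernel learning to avoid the choice of a kernel, also does the work of leverage sampling. For Mat\'ern kernels, $\widetilde O(D_\lambda)$ pooled features approximate the regularized Gram matrix of any data set in any dimension. With these features VAW$^2$ attains, up to logarithmic factors, the regret bound of the best such kernel in hindsight. Shifted features give a regret bound of the same form for all radial kernels.

Several questions remain. For general radial kernels in high dimension our bound uses a length scale reduced by a factor of order $\sqrt{\ln T}$, and we do not know whether this is necessary. We also do not know whether the dimension-free part of Theorem \ref{th:3} holds without the shifts. The $\ell_1$ Laplacian kernels used in \cite{Rokhlin2025} are not radial for $d>1$ and are not treated here. Finally, the constants and the powers of $\ln T$ were not optimized, and the practical value of the two constructions has yet to be tested.

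\end{document}
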